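\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}

\title{Almost Time-Optimal Quantum Entropy Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy quantifies how mixed a quantum state is. The number of copies needed to estimate it is now well understood, but the known estimators generally use polynomially more gates than that number. For a state $\rho$ of rank at most $r$, additive error $\eps$, and any constant $\gamma>0$, we give estimators with the following gate counts.
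\begin{itemize}
\item Von Neumann entropy: $\tO(r^2/\eps^{1+\gamma}+1/\eps^2)$, compared with $\tO(r^2/\eps^5)$ for the estimator of Wang and Zhang (2024).
\item R\'enyi entropy of order $0<\alpha<1$: $\tO((r^{1+1/\alpha}/\eps^{1/\alpha}+r^{1/\alpha-1}/\eps^2)^{1+\gamma})$, compared with their $\tO(r^{4/\alpha-2}/\eps^{1+4/\alpha})$.
\item R\'enyi entropy of order $\alpha>1$: $\tO((r^2/\eps^3)^{1+\gamma})$, compared with their $\tO(r^{4-2/\alpha}/\eps^{3+2/\alpha})$. For $\alpha=2$ the count drops to $\tO((r/\eps+\sqrt r/\eps^2)^{1+\gamma})$.
\end{itemize}
Up to $\gamma$, these bounds match the known \emph{sample} lower bounds: in both $r$ and $\eps$ for $0<\alpha\le1$ and $\alpha=2$, and in $r$ for every non-integer $\alpha>1$.

The proofs use two tools. One is a recursive circuit of almost linear size for the symmetric unbiased estimator of a resolvent of $\rho$. The other is an almost linear-size simulation of mean-field Hamiltonians. Neither uses quantum random access memory.
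\end{abstract}

\section{Introduction}

The von Neumann entropy and the R\'enyi entropies,
\[
S(\rho)=S_1(\rho)=-\tr(\rho\ln\rho),\qquad S_\alpha(\rho)=\frac{1}{1-\alpha}\ln\tr(\rho^\alpha),
\]
govern quantum data compression and measure the entanglement of pure states. Estimating them from independent copies of $\rho$ has two costs, the number of copies and the number of gates. The first is known up to logarithmic factors for every constant order \cite{AISW20,BMW16,CW26,CGW26,Wan26}. The estimators that attain it measure all copies collectively, and the known circuits for these measurements are polynomially larger than the number of copies.

Wang and Zhang \cite{WZ24} used their \emph{samplizer} to build estimators whose time is nearly linear in the number of copies they consume. However, except for the von Neumann entropy at constant error, they consume polynomially more copies than necessary. This leaves the following question.
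\[
\textit{Can entropy be estimated in time almost linear in the optimal number of samples?}
\]

\subsection{Main results}

We use the model of \cite{WZ24}. An algorithm is a uniform circuit that receives copies of an $N$-dimensional state $\rho$ and a bound $r\le N$ on its rank. The choice $r=N$ is always allowed. Its \emph{time} is the number of one- and two-qubit gates and measurements. It must achieve additive error $\eps\in(0,1/2]$ with probability at least $2/3$. The parameters $\alpha>0$ and $\gamma\in(0,1)$ are constants. The notation $\tO$ hides a power of $\log(N/\eps)$ that may depend on them. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering
\caption{Entropy estimation, with logarithmic factors omitted.}\label{tab}
\smallskip
\small
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{llll}
\toprule
Order & Time in \cite{WZ24} & Time in this work & Samples needed\\
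\midrule
$0<\alpha<1$ & $\dfrac{r^{4/\alpha-2}}{\eps^{1+4/\alpha}}$ & $\Big(\dfrac{r^{1+1/\alpha}}{\eps^{1/\alpha}}+\dfrac{r^{1/\alpha-1}}{\eps^2}\Big)^{1+\gamma}$ & $\dfrac{r^{1+1/\alpha}}{\eps^{1/\alpha}}+\dfrac{r^{1/\alpha-1}}{\eps^2}$\\
$\alpha=1$ & $\dfrac{r^2}{\eps^5}$ & $\dfrac{r^2}{\eps^{1+\gamma}}+\dfrac1{\eps^2}$ & $\dfrac{r^2}{\eps}+\dfrac1{\eps^2}$\\
$\alpha>1$, non-integer & $\dfrac{r^{4-2/\alpha}}{\eps^{3+2/\alpha}}$ & $\Big(\dfrac{r^2}{\eps^3}\Big)^{1+\gamma}$ & $\dfrac{r^2}{\eps^{1/\alpha}}+\dfrac{r^{1-1/\alpha}}{\eps^2}$\\
$\alpha=2$ & $\dfrac{r^2}{\eps^2}$ & $\Big(\dfrac r\eps+\dfrac{\sqrt r}{\eps^2}\Big)^{1+\gamma}$ & $\dfrac r\eps+\dfrac{\sqrt r}{\eps^2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Von Neumann entropy estimator}

For $\alpha=1$ the dependence on $r$ in \cite{WZ24} is already nearly optimal. We make the dependence on $\eps$ almost optimal as well.

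\begin{theorem}\label{thm:vn}
$S(\rho)$ can be estimated in time $\tO(r^2/\eps^{1+\gamma}+1/\eps^2)$.
\end{theorem}

\subsubsection{R\'enyi entropy estimator}

For every other order we improve the dependence on both parameters.

\begin{theorem}\label{thm:renyi}
$S_\alpha(\rho)$ can be estimated in time $\tO(M_\alpha^{1+\gamma})$, where
\begin{enumerate}
\item[(i)] $M_\alpha=r^{1+1/\alpha}/\eps^{1/\alpha}+r^{1/\alpha-1}/\eps^2$ for $0<\alpha<1$;
\item[(ii)] $M_\alpha=r^2/\eps^3$ for $\alpha>1$, $\alpha\ne2$;
\item[(iii)] $M_2=r/\eps+\sqrt r/\eps^2$.
\end{enumerate}
\end{theorem}

At constant error, the exponent of $N$ falls from $4/\alpha-2$ to $1+1/\alpha$ for $\alpha<1$, and from $4-2/\alpha$ to $2$ for $\alpha>1$, up to an arbitrarily small constant. The third open question of \cite{WZ24} asks about the trade-off between samples and time. For non-integer orders at constant error, there is no polynomial trade-off.

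\subsection{Techniques}

\subsubsection{Resolvents from samples}

To resolve eigenvalues of size $p$, the samplizer spends about $1/p^2$ copies and gates. For $\alpha\le1$ the relevant scale is $p\ll1/r$, where we can afford only about $r/p$.

We work with the symmetric unbiased estimator of a matrix function $f(\rho)$. It is a combination of cycles through one distinguished copy, the \emph{probe}. It has two useful properties. First, splitting the copies at random turns a product of estimators into the estimator of the product, exactly. Second, on states of rank at most $r$, the estimator of a Cayley transform is nearly unitary, however many copies it acts on.

The first property expresses the estimator at one scale through $L$ coarser estimators, each on an $O(1/L)$ fraction of the copies. The second lets us multiply these with $\tO(L)$ calls. Since the second property holds afresh at every scale, the step can be repeated. Integrating over scales gives the entropies with $\alpha\le1$.

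\subsubsection{Sharing copies among probes}

For $\alpha>1$ we estimate the eigenvalues of about $r$ probes by density matrix exponentiation \cite{LMR14}, using the same $\tO(r^2)$ copies for all of them. Written out, this is a grid of $\tO(r^3)$ weak partial swaps. We cut the grid into square tiles and approximate each tile by the evolution of a mean-field Hamiltonian. We then simulate that evolution with a number of gates almost linear in the side of the tile.

\subsection{Lower bounds}

Every copy that matters is touched by a gate or a measurement, so sample lower bounds are also time lower bounds. The last column of Table~\ref{tab} is quoted from Wang \cite[Theorems 1.2 and 1.3]{Wan26} and, for $\alpha=2$, from Acharya, Issa, Shende, and Wagner \cite{AISW20}. See also \cite{FOW26} for $\alpha=1$. These results are used only for the claims of optimality.

\subsection{Related work}

The closest work is \cite{WZ24}. Kato et al.\ \cite{KTH26} refine the singular value transformation approach by choosing the polynomial degree adaptively. Another route is to implement weak Schur sampling on $n$ copies. This takes $\tO(n^{5/2})$ gates with the Fourier transform of \cite{RRZ26}, or $\tO(nN^3)$ swap tests \cite{BJPM26}; see also \cite{BBC26}. Both overheads are polynomial in $N$, although the second method can be faster than Theorem~\ref{thm:renyi} when $\eps$ is very small compared with $1/N$.

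Several of our ingredients have precedents. Cycle sums are quantum $U$-statistics \cite{GB10}, used for entropy estimation in \cite{AISW20} and by Chen, Gao, and Wang \cite{CGW26}. Our variance bound is an Efron--Stein form of the Hoeffding decomposition used in \cite{GB10,CGW26}. What we add here is the operator norm estimate and the recursive circuit. Nested amplification over scales goes back to \cite{Amb12}, and multi-scale entropy estimators with purified query access appear in \cite{WZL24,HLZ26}. We also use low-weight truncation of products \cite{BCC14}, dynamical decoupling \cite{VKL99}, and the Magnus expansion for local Hamiltonians \cite{KMS16}.

\subsection{Discussion}

The results leave three gaps.
\begin{enumerate}
\item For non-integer $\alpha>1$, our dependence on $\eps$ does not match the sample complexity. Can it be matched?
\item For integer $\alpha\ge3$ and constant error, $\Theta(r^{2-2/\alpha})$ samples are optimal \cite{AISW20}, whereas our time is almost quadratic. Which exponent is correct?
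\item Can the loss $\gamma$ be replaced by logarithmic factors?
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:pre} fixes conventions. Sections~\ref{sec:res} and~\ref{sec:mf} develop the two tools. Theorems~\ref{thm:vn} and~\ref{thm:renyi} are proved in Sections~\ref{sec:vn} and~\ref{sec:renyi}.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
Write $P_\alpha=\tr(\rho^\alpha)$. Then $P_\alpha\ge1$ for $\alpha\le1$, and $P_\alpha\ge r^{1-\alpha}$ for $\alpha\ge1$. The falling factorial is $(z)_j$, and $C$ denotes constants that may change from line to line. Since $\eps$ can be rescaled, it suffices to reach additive error $O(\eps)$ for $S(\rho)$ and relative error $O(\eps)$ for $P_\alpha$. For the same reason we may assume that $r/\eps$ is large.

\paragraph{Data registers.}
A \emph{data register} initially holds a copy of $\rho$, and $\langle O\rangle$ is the expectation of $O$ in this product state. The swap of registers $k$ and $j$ is $X_{kj}$. Our circuits touch data registers only through controlled swaps, at $O(\log N)$ gates each. Two controlled swaps and an ancilla implement $e^{i\theta X_{kj}}$. Fix an $r$-dimensional space $V$ containing the support of $\rho$. Every data register stays in $V$, so \emph{all operators and norms below are restricted to tensor powers of $V$}.

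A \emph{flagged} set $B\subseteq[m]$ is specified by $m$ control qubits, possibly in superposition. Reversible sorting networks \cite{Bat68,BBG13} and prefix sums can route $m$ registers into bins of total capacity $O(m)$, according to keys held in superposition, with $\tO(m)$ gates. Vacant places are filled with unflagged data registers. Routing is always undone after use.

\paragraph{Errors.}
All sizes and inverse precisions are at most $\poly(r/\eps)$. Put $\kappa=\lceil C_0\ln(r/\eps)\rceil$. An error is \emph{negligible} if, for any prescribed $c$, it can be made $O((\eps/r)^c)$ by increasing $C_0$ or other constants of the construction. Our circuits have a constant number of nested layers, and each layer multiplies errors by at most $\poly(r/\eps)$. Negligible errors therefore stay negligible.

A circuit \emph{encodes} $A$ with \emph{normalization} $\beta$ if its block with all ancillas in $\ket0$ equals $A/\beta$ up to negligible error. Normalizations multiply under products and add, with absolute coefficients, under linear combinations.

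\begin{fact}[\cite{GSLW19}]\label{fact:qsvt}
Suppose a circuit encodes $A$ with normalization $\beta$. The following use controlled calls to it and its inverse, and a proportional number of other gates.
\begin{enumerate}
\item[(a)] If $2\|A\|\le\beta'\le\beta$, then $\tO(\beta/\beta')$ calls encode $A$ with normalization $\beta'$.
\item[(b)] If $\beta=O(1)$ and the singular values of $A$ lie in $[1/2,3/2]$, then $\tO(1)$ calls encode the unitary polar factor of $A$ with normalization $1$.
\item[(c)] If $A$ is Hermitian, then $\tO(1+\beta|t|)$ calls implement $e^{itA}$.
\end{enumerate}
\end{fact}

A Hamiltonian on $m$ sites is \emph{$q$-local of strength $g$} if its terms act on at most $q$ sites each, and the norms of the terms at any one site sum to at most $g$.

\begin{fact}[\cite{CST21}]\label{fact:trotter}
Let $q,j,s$ be constants. A nested commutator of $j$ such Hamiltonians has norm $O(mg^j)$. For $s$ such Hamiltonians $H_1,\dots,H_s$, the Suzuki formula of order $2j$ is a product of $O(1)$ factors $e^{itH_a}$ with $|t|\le1$, and it is within $O(mg^{2j+1})$ of $e^{i(H_1+\dots+H_s)}$.
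\end{fact}

\section{Resolvents from Samples}\label{sec:res}

\subsection{Cycle sums}

Let $k$ be a data register, and let $B$ be a set of other data registers. For a power series $f(x)=\sum_jf_jx^j$, define
\[
\Sigma_j=\sum_{\substack{i_1,\dots,i_j\in B\\ \text{distinct}}}X_{ki_1}\cdots X_{ki_j},\qquad
\cN_{k,B}[f]=\sum_{j\ge0}f_j\Sigma_j,\qquad Y_{k,B}=\Sigma_1+(r-1)I .
\]
Here $\Sigma_0=I$, and $\Sigma_j$ is the sum of all $(j+1)$-cycles through $k$. In particular $\cN[f]^\dagger=\cN[f^*]$, where $f^*$ has the conjugate coefficients. Subscripts are dropped when they are clear.

\begin{lemma}\label{lem:alg}
\begin{enumerate}
\item[(a)] If $f$ is entire and $|B|$ is Poisson with mean $b$, then $\E\langle\cN_{k,B}[f]\rangle=\tr(\rho f(b\rho))$.
\item[(b)] Split $B$ by placing each element independently in $B_i$ with probability $q_i$. Then
\[
\E\prod_i\cN_{k,B_i}[f_i]=\cN_{k,B}\Big[\prod_if_i(q_ix)\Big].
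\]
\item[(c)] $\cN_{k,B}[e^{-\theta x}]$ is the average of $\prod_{j\in B}(I-\theta X_{kj})$ over all orderings of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), a $(j+1)$-cycle has expectation $P_{j+1}$, and $\E(|B|)_j=b^j$. For (b), cut a tuple of distinct elements into consecutive segments of lengths $j_i$. The probability that the $i$th segment lies in $B_i$ for every $i$ is $\prod_iq_i^{j_i}$. For (c), a given $j$-tuple appears in order with probability $1/j!$.
\end{proof}

Fix an integer $L\ge6\kappa$, and put $\sigma=4L$ and $\omega=e^{i\pi/4}$. We use a resolvent and an entire truncation of it:
\begin{equation}\label{eq:h}
h(y)=\frac1{1+iy}=-i\int_0^{\omega\infty}e^{i\theta}e^{-\theta y}\,d\theta,\qquad
\tilde h(y)=-i\int_0^{\omega\sigma}e^{i\theta}e^{-\theta y}\,d\theta=h(y)(1-\chi(y)),
\end{equation}
where $\chi(y)=e^{i\omega\sigma}e^{-\omega\sigma y}$. On the ray of integration, $|e^{i\theta}|=e^{-|\theta|/\sqrt2}$. For $D>0$ define
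\[
G^D_{k,B}=\cN_{k,B}[\tilde h(x/D)],\qquad
\Gamma^D_B=\sum_{k\in B}\ket k\otimes G^D_{k,B\setminus k},\qquad
F^D_B=\frac1{2D}\sum_{k\in B}\big(G^D_{k,B\setminus k}+(G^D_{k,B\setminus k})^\dagger\big).
\]
The output $\ket k$ of $\Gamma$ is stored in unary, as a marker qubit that travels with register $k$ during routing. The result of this section is the following.

\begin{theorem}\label{thm:res}
Let $\ell\ge0$ be a constant integer, and put $D_\ell=C_1(2\kappa)^\ell rL^2$ for a large absolute constant $C_1$. Let $m\le r^2L^{\ell+2}$, and let $B\subseteq[m]$ be flagged.
\begin{enumerate}
\item[(i)] If $D\ge D_\ell$, then $\tO(m)$ gates encode $G^D_{0,B}$ with normalization $O(1)$.
\item[(ii)] If $D\ge2D_\ell$, then $\tO(Lm)$ gates encode $\Gamma^D_B$ with normalization $O(\sqrt{rD})$.
\item[(iii)] If $D\ge4D_\ell$, then $\tO(Lm)$ gates encode $F^D_B$ with normalization $O(r)$.
\end{enumerate}
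\end{theorem}

\subsection{Norm estimates}

The proof rests on an estimate that is uniform in $|B|$. Decompose the space into joint isotypic components of the symmetric groups on $B$ and on $B\cup\{k\}$. These are indexed by a partition $\lambda$ and a partition $\lambda^+$ with one more box, both with at most $r$ rows. Each $\Sigma_j$ is a difference of class sums of the two groups, so it is a scalar on every component. Inequalities between the operators $\cN_{k,B}[f]$ are read on each component.

Let $\Theta=\{\theta:|\arg\theta|\le\pi/4,\ |\theta|\le c_0/r\}$, where $c_0$ is a small absolute constant.

\begin{lemma}\label{lem:key}
We have $Y\ge0$, and for $\theta\in\Theta$,
\[
\big|\cN[e^{-\theta x}]-e^{-\theta Y}\big|\le\frac{Cr|\theta|}{1+|\theta|Y},\qquad
\big|\cN[e^{-\theta x}]\big|\le\frac C{1+|\theta|Y}.
\]
In particular, if $f(x)=\int e^{-\theta x}d\mu(\theta)$ for a complex measure $\mu$ on $\Theta$, then $\|\cN[f]\|\le C\|\mu\|_{\mathrm{TV}}$.
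\end{lemma}

\begin{proof}
Put $n=|\lambda|$ and $l_a=\lambda_a+r-a$ for $a\in[r]$. Let $p_j(\lambda)$ be $(n)_j$ times the normalized character of a $j$-cycle, and let it be $0$ for $j>n$. Frobenius's formula \cite[I.7, Example 7]{Mac95} states that
\[
p_j(\lambda)=\sum_{a=1}^r(l_a)_j\prod_{a'\ne a}\Big(1-\frac j{l_a-l_{a'}}\Big).
\]
It remains true for $j>n$. Indeed, a nonzero summand would give $r$ distinct nonnegative integers, $l_a-j$ and the $l_{a'}$, with sum below $\binom r2$. Write $[l_T]$ for the divided difference in $z$ at the nodes $l_a$, $a\in T$. Expanding the product gives
\[
p_j(\lambda)=\sum_{\emptyset\ne T\subseteq[r]}(-j)^{|T|-1}[l_T](z)_j .
\]
Suppose the new box is in row $a$, and put $l=l_a$. Its content is the eigenvalue of $\Sigma_1$, so $Y=l\ge0$. Moreover,
\[
j\Sigma_{j-1}=p_j(\lambda^+)-p_j(\lambda)=\sum_{T\subseteq[r]\setminus a}(-j)^{|T|}[l,l+1,l_T](z)_j .
\]
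Multiplying by $(-\theta)^{j-1}/j!$ and summing over $j\ge1$ yields
\begin{equation}\label{eq:gen}
\cN[e^{-\theta x}]=-\frac1\theta\sum_{T\subseteq[r]\setminus a}(-\theta\partial_\theta)^{|T|}[l,l+1,l_T](1-\theta)^z .
\end{equation}

For complex $|v|\le1/4$, let $w=-\ln(1-\theta e^v)$. If $c_0$ is small, then $|w|\le2|\theta|$ and $\operatorname{Re}w\ge|\theta|/4$. Let $s=|T|$. The Hermite--Genocchi formula gives
\[
[l,l+1,l_T]e^{-wz}=\frac{(-w)^{s+1}}{(s+1)!}\,\E e^{-w\xi},
\]
where $\xi$ is a uniformly random convex combination of the $s+2$ nodes. All nodes are nonnegative, and the weight of $l$ has density at most $s+1$. Hence
\[
\E|e^{-w\xi}|\le\min\Big\{1,\frac{4(s+1)}{|\theta|l}\Big\}\le\frac{5(s+1)}{1+|\theta|l}.
\]
The operator $\theta\partial_\theta$ acts as $\partial_v$, so by Cauchy's estimate its $s$th power costs a factor $s!\,4^s$. The term of \eqref{eq:gen} indexed by $T$ is therefore at most $10(8|\theta|)^s/(1+|\theta|l)$. The nonempty sets contribute at most
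\[
\frac{10((1+8|\theta|)^{r-1}-1)}{1+|\theta|l}\le\frac{Cr|\theta|}{1+|\theta|l}.
\]
The empty set contributes $(1-\theta)^l$, which is within $C|\theta|^2le^{-|\theta|l/4}\le C|\theta|/(1+|\theta|l)$ of $e^{-\theta l}$. This proves the first inequality, and the other claims follow from it.
\end{proof}

\begin{lemma}\label{lem:R}
Let $D\ge C_1rL$, and put $R_{k,B}=(1+Y_{k,B}/D)^{-1}$.
\begin{enumerate}
\item[(a)] $|G^D_{k,B}|\le CR_{k,B}$, and the singular values of $2G^D_{k,B}-I$ are within $1/L$ of $1$.
\item[(b)] If $|B|$ is Poisson with mean $D/p$, then $\E\langle R_{k,B}\rangle\le2p\tr(\rho(\rho+p)^{-1})$.
\item[(c)] $\sum_{k\in B}R_{k,B\setminus k}\le rD$. Hence $\|\Gamma^D_B\|=O(\sqrt{rD})$ and $\|F^D_B\|=O(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Integrate Lemma~\ref{lem:key} against \eqref{eq:h}, using
\begin{equation}\label{eq:s}
\frac s{1+sy}\le\frac{1+s}{1+y}\qquad(s,y\ge0).
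\end{equation}
This gives $|G^D-h(Y/D)|\le C(r/D+e^{-\sigma/\sqrt2})R$. For $y\ge0$ we have $|h(y)|\le\sqrt2/(1+y)$ and $|2h(y)-1|=1$.

(b) Let $g(y)=\int_0^\sigma e^{-s(1+y)}ds\le1/(1+y)$. The same integration gives $\cN[g(x/D)]\ge R/2$. Apply Lemma~\ref{lem:alg}(a).

(c) The operator $\sum_k(1+Y_{k,B\setminus k})^{-1}$ is central. We compute its value on $\lambda\vdash n=|B|$ as a normalized trace. Let $\lambda^-$ range over the partitions obtained by removing one box, and let $c$ be the content of that box. The branching rule and the hook content formula give
\[
\sum_{\lambda^-}\frac{n\dim\lambda^-}{(r+c)\dim\lambda}=\sum_{\lambda^-}\frac{\dim V_{\lambda^-}}{\dim V_\lambda}\le r .
\]
Here $V_\lambda$ is the irreducible representation of $GL(V)$, and the inequality holds because $\bigoplus V_{\lambda^-}$ embeds in $V_\lambda\otimes V^*$. Finally, $R^2\le R\le D(1+Y)^{-1}$.
\end{proof}

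\subsection{An efficient circuit}

One more ingredient is needed, because multiplying $L$ encodings directly would give normalization exponential in $L$.

\begin{lemma}\label{lem:prod}
Let $U$ act on a probe and a bin of registers, with singular values within $1/L$ of $1$. Suppose a circuit of size and width at most $g$ encodes $U$ with normalization $O(1)$. Let $U_i$ be $U$ applied to the probe and the $i$th of $L$ bins. If $c_j\ge0$ and $\sum_jc_j\le1$, then $\tO(Lg)$ gates encode $\sum_{j=0}^Lc_jU_1\cdots U_j$ with normalization $O(1)$.
\end{lemma}

\begin{proof}
Write $U=W+E$, where $W$ is the polar factor and $\|E\|\le1/L$. By Fact~\ref{fact:qsvt}(b), $\tO(g)$ gates encode $W$ with normalization $1$. By Fact~\ref{fact:qsvt}(a), $\tO(Lg)$ gates encode $E$ with normalization $2/L$.

Expand each product according to the set $T$ of positions at which $E$ is chosen. This is a linear combination with normalization at most $(1+2/L)^L\le e^2$. Its index state consists of a register for $j$ and $L$ independent qubits for $T$. We reject if $T\not\subseteq[j]$ or $|T|>\kappa$. The latter causes error at most $\sum_{s>\kappa}1/s!$, which is negligible.

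The selected term is applied in $\kappa+1$ sweeps, each consisting of $L$ controlled calls to $W$. Between two sweeps, the next bin in $T$, if any, is swapped into a work area, $E$ is applied, and the bin is swapped back. Each sweep and each intermediate step takes $\tO(Lg)$ gates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
We prove (i) and (ii) by induction on $\ell$.

\emph{Base case: $m\le r^2L^2$.} Here $m\sigma^2/D^2\le16/C_1^2$. Since
\[
I-isX=\sqrt{1+s^2}\,e^{-i\arctan(s)X},
\]
Lemma~\ref{lem:alg}(c) gives $\|\cN[e^{-isx}]\|\le2$ for $|s|\le2\sigma/D$. Deform the path defining $\tilde h$ into the segment from $0$ to $i\sigma$, followed by the arc from $i\sigma$ to $\omega\sigma$. On the arc, $|e^{i\theta}|\le e^{-\sigma/\sqrt2}$ and $\|\cN[e^{-\theta x/D}]\|\le C$. For the last bound, split $B$ into random halves by Lemma~\ref{lem:alg}(b). Assign the real part of $\theta$ to one half, where Lemma~\ref{lem:key} applies, and the imaginary part to the other. Thus, up to negligible error,
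\[
G^D_{0,B}=\int_0^\sigma e^{-s}\,(1+s^2/D^2)^{|B|/2}\;\E_{\text{order}}\prod_{j\in B}e^{-i\arctan(s/D)X_{0j}}\,ds .
\]
Discretize $s$ with $O(\kappa)$ bits. Amplitudes proportional to $e^{-s/2}$ form a product state on these bits. The second factor lies in $[1,2]$ and is applied by a controlled rotation. The random order is obtained by sorting on uniform $O(\kappa)$-bit keys, for which ties have negligible probability. This proves (i) with $\tO(m)$ gates.

For (ii), mark a uniform $k\in[m]$ in superposition and reject if $k\notin B$. Then apply (i) with $k$ swapped into the probe position. The normalization is $O(\sqrt m)=O(\sqrt{rD})$.

\emph{Inductive step: $m>r^2L^2$.} Put
\[
D'=\frac D{2\kappa},\qquad K=\frac L\kappa,\qquad a=\frac{K-1}{K+1},\qquad y=\frac x{2LD'} .
\]
Then $Ky=x/D$ and $a^L\le e^{-\kappa}$. With $u=2h-1$, a direct calculation gives $h(Ky)=\frac{(1-a)(1+u(y))}{2(1-au(y))}$. We use the two identities
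\begin{align}
h(Ky)&=\sum_{j=0}^Lc_ju(y)^j+a^Lu(y)^Lh(Ky),\label{eq:id1}\\
h(Ky)&=\big(K^{-1}+(1-K^{-1})h(Ky)\big)h(y).\label{eq:id2}
\end{align}
In the first, $\sum_jc_ju^j=\frac{1-a}2(1+u)\sum_{j<L}a^ju^j$, so $c_j\ge0$ and $\sum_jc_j\le1$.

After applying $\cN$, both identities hold up to negligible error with $\tilde h$ in place of $h$. To see this, note that by uniqueness of Laplace transforms they are convolution identities between finite measures on the ray $\omega\mathbb R_{\ge0}$. The measures of $h$ and $u$ have total variation at most $4$, and truncation changes them by $O(e^{-\sigma/\sqrt2})$. After truncation, the two sides therefore differ by a measure of total variation $O(L4^Le^{-\sigma/\sqrt2})=O(e^{-L})$. In the variable $x$, this measure is supported on the part of the ray with $|\theta|\le\sigma/(2D')+\sigma/D$. That segment lies in $\Theta$, so Lemma~\ref{lem:key} applies.

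Now color the elements of $B$ independently, in superposition. Color $0$ has probability $1/2$, and each of the colors $1,\dots,L$ has probability $1/(2L)$. Unpreparing the colors at the end takes the expectation over them. Route the classes $B_1,\dots,B_L$ into bins of capacity $\lceil m/L\rceil\le r^2L^{\ell+1}$. Since $m/L\ge L$, overflow has probability at most $Le^{-L/6}$, and we reject it.

For (i), let $U_i=2G^{D'}_{0,B_i}-I$. Lemma~\ref{lem:alg}(b) and \eqref{eq:id1} give, up to negligible error,
\[
G^D_{0,B}=\E\sum_{j=0}^Lc_jU_1\cdots U_j+a^L\,\E\,U_1\cdots U_LG^{D/2}_{0,B_0}.
\]
By Lemma~\ref{lem:R}(a), the last term has norm at most $Ca^L(1+1/L)^L$, which is negligible. The first term is encoded by Lemma~\ref{lem:prod}, with $g=\tO(m/L)$ from the induction hypothesis. This takes $\tO(m)$ gates.

For (ii), apply $\Gamma^{D'}_{B_1}$, which takes $\tO(m)$ gates by induction. Then apply $K^{-1}I+(1-K^{-1})G^{D/2}_{k,B_0}$ with the marked register $k$ as the probe. This takes $\tO(m)$ gates by (i). A given $k$ has color $1$ with probability $1/(2L)$. By Lemma~\ref{lem:alg}(b) and \eqref{eq:id2}, the expectation over colors is $\Gamma^D_B/(2L)$ up to negligible error. So we have encoded $\Gamma^D_B$ with normalization $O(L\sqrt{rD})$. By Lemma~\ref{lem:R}(c) and Fact~\ref{fact:qsvt}(a), $\tO(L)$ calls reduce the normalization to $O(\sqrt{rD})$.

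\emph{Part (iii).} Prepare a uniform two-coloring of $B$. Apply $\Gamma^{D/2}$ to the first class, and flip the color of the marked register. Apply $(\Gamma^{D/2})^\dagger$ to the second class, and unprepare the coloring. With normalization $O(rD)$, this encodes
\[
\frac12\sum_{k\in B}\E\,(G^{D/2}_{k,B''})^\dagger G^{D/2}_{k,B'}=\frac12\sum_{k\in B}\cN_{k,B\setminus k}\big[(\tilde h^*\tilde h)(x/D)\big],
\]
where $(B',B'')$ is a uniform split of $B\setminus k$. From $h^*h=(h+h^*)/2$ we get
\[
\tilde h^*\tilde h=\tfrac12(\tilde h+\tilde h^*)-\tfrac12(\tilde h\chi^*+\tilde h^*\chi).
\]
Evaluated at $x/D$, the last term comes from a measure on $\Theta$ of total variation $O(e^{-\sigma/\sqrt2})$. The encoded operator is thus $DF^D_B/2$ up to negligible error.
\end{proof}

\section{Mean-Field Simulation}\label{sec:mf}

\subsection{An almost linear-size circuit}

A \emph{site} consists of a data register and a label of $\tO(1)$ control qubits. Fix a constant $q\ge2$. For each set $T$ of between $2$ and $q$ sites, let $g_T$ be a Hermitian linear combination of permutations of their data registers. We assume that its coefficients have absolute sum at most $1$, and that one circuit of size $\tO(1)$ computes them from the labels in $T$. Put
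\[
H_\mu(B)=\sum_{T\subseteq B,\ 2\le|T|\le q}\mu^{1-|T|}g_T .
\]

\begin{theorem}\label{thm:mf}
For any constants $c,\gamma>0$ and any $|t|\le1$, the unitary $e^{itH_m([m])}$ can be implemented within error $O(m^{-c})$ by $\tO(m^{1+\gamma})$ gates.
\end{theorem}

\begin{proof}
Let $\ell=\lceil2q/\gamma\rceil$ and $K=\lceil m^{1/\ell}\rceil$. We prove the following claim for $\mu=m/K^j$, by downward induction from $j=\ell-1$ to $j=0$. If $B$ is a flagged subset of $m'=\Theta(\mu)$ sites and $|\tau|\le K^{-q}$, then $\tO(\mu K^q)$ gates implement $e^{i\tau H_\mu(B)}$ within any prescribed inverse power of $m$. The theorem follows by taking $K^q$ time steps with $\mu=m$.

For $j=\ell-1$ we have $\mu=\Theta(K)$. The Hamiltonian has $O(K^q)$ terms of total weight $O(K)$, so Fact~\ref{fact:qsvt}(c) proves the claim.

For the inductive step, attach to each site a color register in the uniform state $\ket+\in\mathbb C^K$. Let $B_1,\dots,B_K$ be the color classes of $B$, and put
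\[
H'=\sum_{i=1}^KH_{\mu/K}(B_i)=\sum_{T}K^{|T|-1}\,\mathbf 1[T\text{ is monochromatic}]\,\mu^{1-|T|}g_T .
\]
The expectation of $H'$ over uniform colors is $H_\mu(B)$. Let $\hat n$ count the color registers orthogonal to $\ket+$. The operator $Z=e^{2\pi i\hat n/(q+1)}$ is a product of single-site unitaries. Since $H'$ maps the space $\hat n=0$ into the space $\hat n\le q$, the average
\[
\bar H=\frac1{q+1}\sum_{a=0}^qZ^aH'Z^{-a}
\]
preserves the space $\hat n=0$ and acts on it as $H_\mu(B)$.

Each $\tau Z^aH'Z^{-a}$ is $q$-local of strength $O(|\tau|K^{q-1})=O(1/K)$. By Fact~\ref{fact:trotter}, a Suzuki formula of constant order approximates $e^{i\tau\bar H}$ within the required error. It alternates $O(1)$ powers of $Z$ with evolutions $e^{i\tau'H'}$, where $|\tau'|\le|\tau|$. We implement each evolution by routing the color classes into bins of capacity $Cm'/K$ and applying the induction hypothesis to each bin. The total cost is $\tO(\mu K^q)$.

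It remains to bound overflow in the ideal Suzuki circuit. Let $\Pi$ project one color register onto color $i$, and let $n_i$ count the sites of that color. A single-site factor $z$ of $Z^a$ has off-diagonal blocks of norm at most $2/\sqrt K$ with respect to $\Pi$. Hence
\[
\|2^{\Pi}z4^{-\Pi}\|\le\left\|\begin{pmatrix}1&1/(2\sqrt K)\\4/\sqrt K&1/2\end{pmatrix}\right\|=1+O(1/K),
\]
and so $\|2^{n_i}Z^a4^{-n_i}\|\le e^{O(m'/K)}$. For $\nu\ge m'/K$ and a large constant $C'$, this gives
\[
\big\|\mathbf 1[n_i>C'\nu]\,Z^a\,\mathbf 1[n_i\le\nu]\big\|\le2^{-C'\nu}4^\nu e^{O(\nu)}\le e^{-\nu}.
\]
Initially $n_i\le2m'/K$, except with amplitude $e^{-\Omega(m'/K)}$. The Hamiltonian $H'$ commutes with $n_i$, and only $O(1)$ powers of $Z$ occur. Since $m'/K=\Omega(K)$, a large enough constant $C$ makes the total overflow error $Ke^{-\Omega(K)}$.
\end{proof}

\subsection{A grid of partial swaps}

\begin{lemma}\label{lem:grid}
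Take $M$ probes and $b$ further data registers, where $M\le b\le\poly(M)$. Suppose probe $k$ has a control register holding an angle $|\theta_k|\le1/M$. Let $W_k$ apply $e^{i\theta_kX_{kj}}$ to each of the $b$ registers $j$ in order. For any constants $c,\gamma>0$, the product $W_M\cdots W_1$ can be implemented within error $O(M^{-c})$ by $\tO(bM^{2\gamma})$ gates.
\end{lemma}

\begin{proof}
The gates form an $M\times b$ grid, and gates in different rows and columns commute. We can therefore execute the grid in tiles of side at most $m=\lceil M^{1-\gamma}\rceil$, and each tile by antidiagonals. A tile is then the evolution over $t\in[0,1]$ of a piecewise constant $2$-local Hamiltonian $H(t)$ of strength $g=O(m/M)=O(M^{-\gamma})$.

Let $\Omega(t)$ be the sum of the terms of degree less than $q$ in its Magnus series. We have
\[
\Big(\frac d{dt}e^{\Omega}\Big)e^{-\Omega}=\int_0^1e^{s\ad_\Omega}\dot\Omega\,ds .
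\]
Expand the integrand to $q-1$ terms. As $\Omega$ is anti-Hermitian, the remainder has norm at most $\|\ad_\Omega^{q-1}\dot\Omega\|$. By the definition of the Magnus series, the terms of degree less than $q$ in $H$ sum to $iH(t)$. The other terms, and $\ad_\Omega^{q-1}\dot\Omega$, consist of $O(1)$ integrals of nested commutators of at least $q$ copies of $H$. By Fact~\ref{fact:trotter} and Duhamel's formula, $e^{\Omega(1)}$ is within $O(mg^q)$ of the tile. A large constant $q$ makes this small enough.

Only connected families of gates contribute to $\Omega(1)$. A family supported on $T$ has at least $|T|-1$ gates, so $|T|\le q$. The terms with support exactly $T$ form a combination of permutations of total weight $O(M^{1-|T|})\le(2m)^{1-|T|}$. Its coefficients depend only on the angles and grid positions in $T$, which we store as labels. Theorem~\ref{thm:mf} on $2m$ sites, some possibly idle, thus implements a tile with $\tO(m^{1+\gamma})$ gates. There are $O(Mb/m^2)$ tiles.
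\end{proof}

\section{Von Neumann Entropy Estimator}\label{sec:vn}

\subsection{A subroutine for one scale}

For $p>0$ define
\[
A(p)=\tr\frac{p\rho}{p^2+\rho^2},\qquad r_p=\tr\frac\rho{\rho+p}.
\]

\begin{lemma}\label{lem:scale}
Given $p\in(0,2]$ and $\Delta,n>0$, one can estimate $A(p)$ within $\Delta+\sqrt{r_p/(np)}$, with negligible failure probability, in time
\[
\tO\bigg(\Big(1+\frac1{rp}\Big)^{\gamma}\Big(n+\frac rp+\frac{r^2}{p\Delta}\Big)\bigg).
\]
\end{lemma}

\begin{proof}
Set
\[
\ell=\lceil3/\gamma\rceil,\qquad L=\big\lceil C\kappa(1+1/(rp))^{1/\ell}\big\rceil,\qquad D=4D_\ell,\qquad b=D/p .
\]
For large $C$, the number $m=\lceil2b\rceil$ satisfies $m\le r^2L^{\ell+2}$. Take $s=\lceil Cn/b\rceil$ disjoint blocks $B_1,\dots,B_s$ of copies, with independent Poisson sizes of mean $b$. Except with negligible probability, all sizes are at most $m$. We measure
\[
H=\frac1s\sum_{j=1}^sF^D_{B_j}
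\]
by phase estimation. By Lemma~\ref{lem:var} below and Chebyshev's inequality, an exact measurement is within $\Delta/2+\sqrt{r_p/(np)}$ of $A(p)$ with probability at least $0.9$.

Since $\|H\|=O(r)$, phase estimation to precision $\Delta/2$ with success probability $0.9$ uses $\tO(1)$ controlled evolutions $e^{itH}$ with $t=O(1/\Delta)$. Each is a product of $s$ evolutions on disjoint blocks. By Fact~\ref{fact:qsvt}(c), it needs $\tO(s+r/\Delta)$ calls to Theorem~\ref{thm:res}(iii). The time is
\[
\tO\big(Lb(s+r/\Delta)\big)=\tO\big(Ln+L^3(r/p)(1+r/\Delta)\big).
\]
Return the median of $O(\kappa)$ runs.
\end{proof}

The moment bounds used above are as follows.

\begin{lemma}\label{lem:var}
Let $D\ge C_1rL$, and let $|B|$ be Poisson with mean $b=D/p$. The outcome of measuring $F^D_B$ has mean $A(p)$ up to negligible error, and variance $O(r_p/D)$.
\end{lemma}

\begin{proof}
Write $F_B=F^D_B$ and $f(x)=\frac12(\tilde h+\tilde h^*)(x/D)$. Then $DF_B$ is the sum over $j$ of $f_j$ times the sum of the cycles $(i_0\,i_1\cdots i_j)$ over ordered tuples of distinct elements of $B$. Consequently
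\[
\E\langle F_B\rangle=\frac bD\tr(\rho f(b\rho)),\qquad F_{B\cup\{0\}}-F_B=\frac1D\,\cN_{0,B}[(xf)'] .
\]
The first expression is within $O(re^{-\sigma/\sqrt2})$ of $A(p)$. For the second, \eqref{eq:h} gives $(y\tilde h)'=i(\tilde h'+\chi')$. Lemma~\ref{lem:key} and \eqref{eq:s} then give $|F_{B\cup\{0\}}-F_B|\le CR_{0,B}/D$.

Consider $\nu$ sites, each independently holding a copy of $\rho$ with probability $b/\nu$ and otherwise empty. Let $\tau$ be the state of one site, and let $F$ act as $F_B$ when $B$ is the occupied set. For the semi-inner product $\tr(\tau^{\otimes\nu}O^\dagger O')$, the maps $E_k(O)=\tr_k(\tau_kO)\otimes I_k$ are commuting orthogonal projections. Since $I-\prod_kE_k\le\sum_k(I-E_k)$,
\[
\operatorname{Var}(F)\le\sum_k\|F-E_kF\|_\tau^2\le\sum_k\|F-F^{(k)}\|_\tau^2,
\]
where $F^{(k)}$ treats site $k$ as empty. Let $\nu\to\infty$, which is justified because $\|F_B\|=O(r)$. By Lemma~\ref{lem:R}(b),
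\[
\operatorname{Var}(F)\le b\,\E\big\langle(F_{B\cup\{0\}}-F_B)^2\big\rangle\le\frac{Cb}{D^2}\,\E\langle R_{0,B}\rangle\le\frac{Cr_p}D .\qedhere
\]
\end{proof}

\subsection{Integration over scales}

The next lemma covers all orders $0<\alpha\le1$. Put $p_0=(\eps/r)^{1/\alpha}$ and $\Lambda=\ln(2/p_0)$.

\begin{lemma}\label{lem:int}
Let $n(p)$ be a known function with $n(p)\ge\Lambda^2p^{2\alpha-1}r_p/(\eps P_\alpha)^2$ on $[p_0,2]$. Then $P_\alpha$ for $\alpha<1$, or $S(\rho)$ for $\alpha=1$, can be estimated within $O(\eps P_\alpha)$ in time
\[
\tO\bigg(\frac1{\eps^2}+\max_{p_0\le p\le2}\Big(1+\frac1{rp}\Big)^\gamma\Big(n(p)+\frac r{p_0}\Big)\bigg).
\]
\end{lemma}

\begin{proof}
For $0<x\le1$ and $\alpha<1$ we have
\[
x^\alpha=\frac{2\cos(\pi\alpha/2)}\pi\int_0^\infty\frac{p^\alpha x}{p^2+x^2}\,dp,\qquad
-x\ln x=\int_0^2\frac{px}{p^2+x^2}\,dp-\frac x2\ln(4+x^2).
\]
Expand the part $p>2$ of the first integral, and the last logarithm, in powers of $x$. In both cases the target has the form
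\[
c_\alpha\int_0^2p^{\alpha-1}A(p)\,dp+\sum_{j\ge0}a_jP_{2j+1},\qquad 0<c_\alpha\le1,\quad|a_j|=O(4^{-j}).
\]
Keep $O(\log(1/\eps))$ terms of the series, and estimate each moment within $\eps$ by Hadamard tests on a cyclic shift. This takes time $\tO(1/\eps^2)$.

Since $A(p)\le r/2$, the range $p<p_0$ contributes $O(\eps)$. On the rest, substitute $p=e^v$. The function $A(e^v)$ is a sum of at most $r$ terms $1/(2\cosh(v-\ln x))$. It is therefore analytic and bounded by $r$ on $|\operatorname{Im}v|\le\pi/4$. Gauss--Legendre quadrature on intervals of length at most $1$ converges geometrically for $e^{\alpha v}A(e^v)$. It reaches error $\eps$ with $\tO(1)$ nodes and positive weights of sum $\Lambda$.

At each node apply Lemma~\ref{lem:scale} with $n=n(p)$ and $\Delta=\eps p^{-\alpha}/\Lambda$. The error in $p^\alpha A(p)$ is at most $2\eps P_\alpha/\Lambda$, because $P_\alpha\ge1$. The time bound follows from $r^2/(p\Delta)=\Lambda r^2p^{\alpha-1}/\eps\le\Lambda r/p_0$.
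\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vn}]
Since $pr_p\le\min\{1,rp\}$, we can take $n(p)=\Lambda^2\min\{1,rp\}/\eps^2$. Then $(1+1/(rp))^\gamma n(p)\le2\Lambda^2/\eps^2$. Also $r/p_0=r^2/\eps$, and $1+1/(rp)\le2/\eps$ for $p\ge p_0$.
\end{proof}

\section{R\'enyi Entropy Estimator}\label{sec:renyi}

\subsection{The case of \texorpdfstring{$0<\alpha<1$}{0 < alpha < 1}}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}(i)]
We have $r_p\le r$ and $r_p\le P_\alpha p^{-\alpha}$. For $\alpha\ge1/2$, their geometric mean with weights $1/\alpha-1$ and $2-1/\alpha$ gives
\[
p^{2\alpha-1}r_p\le r^{1/\alpha-1}P_\alpha^{2-1/\alpha}\le r^{1/\alpha-1}P_\alpha^2 .
\]
For $\alpha<1/2$ and $p\ge p_0$, we have $p^{2\alpha-1}r_p\le rp_0^{2\alpha-1}=\eps^2/(rp_0)$. Note that $M_\alpha=r/p_0+r^{1/\alpha-1}/\eps^2$. In both cases Lemma~\ref{lem:int} applies with $n(p)=\Lambda^2M_\alpha$, and $1+1/(rp)\le2M_\alpha$.
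\end{proof}

\subsection{The case of \texorpdfstring{$\alpha>1$}{alpha > 1}}

Set $M=\lceil r/\eps^2\rceil$, $b=\lceil C\kappa r^2/\eps^3\rceil$, and $J=\lceil b/\eps\rceil$. Let $Q$ be the least power of two above $4(J+b)$. Let $\psi(\theta)$ be proportional to $\cos^{2J}(\theta/2)$, normalized so that $|\psi|^2$ has mean $1$ on the circle. The estimator has four steps.
\begin{enumerate}
\item Give each of $M$ probes a pointer in the state $Q^{-1/2}\sum_\theta\psi(\theta)\ket\theta$, where $\theta$ ranges over $(2\pi/Q)\mathbb Z\cap(-\pi,\pi]$.
\item Apply the grid $W_M\cdots W_1$ of Lemma~\ref{lem:grid}, with $b$ shared copies.
\item Measure pointer $k$ in the Fourier basis, obtaining a frequency $f_k\in(-Q/2,Q/2]$. Let $\hat x_k$ be $f_k/b$ clipped to $[0,1]$.
\item Return $\hat P=\frac1M\sum_k\hat x_k^{\alpha-1}$ as the estimate of $P_\alpha$.
\end{enumerate}
For the analysis, imagine that every copy starts in a random eigenvector of $\rho$, called its \emph{type}. Let $x_k$ be the eigenvalue of the type of probe $k$. The $x_k$ are independent, and $\E x_k^{\alpha-1}=P_\alpha$.

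\begin{proof}[Proof of Theorem~\ref{thm:renyi}(ii)]
We have $|\psi(\theta)|^2\le C\sqrt J\,e^{-J\theta^2/2}$ on $[-\pi,\pi]$. Hence restricting the pointers to $|\theta|\le1/M$ causes negligible error. Each restricted pointer is prepared by rejection sampling with $\tO(1)$ gates. By Lemma~\ref{lem:grid}, the time is $\tO(bM^{2\gamma})$, which is the claimed bound after halving $\gamma$.

By Lemma~\ref{lem:probe} below and the independence of the $x_k$,
\[
\E|\hat P-P_\alpha|\le O(\eps P_\alpha)+\sqrt{P_{2\alpha-1}/M}.
\]
Since $P_{2\alpha-1}\le P_\alpha^{2-1/\alpha}\le rP_\alpha^2$, the right side is $O(\eps P_\alpha)$. Markov's inequality finishes the proof. No independence among the $\hat x_k$ is needed.
\end{proof}

What remains is the error of a single probe.

\begin{lemma}\label{lem:probe}
For every $k$, $\E|\hat x_k^{\alpha-1}-x_k^{\alpha-1}|=O(\eps P_\alpha)$.
\end{lemma}

\begin{proof}
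\emph{Reduction to one probe.} Later probes do not affect pointer $k$. Once the earlier pointers are traced out, their angles act as classical random controls. For a fixed angle, $W_j$ is a unitary combination of permutations, so it preserves $\rho^{\otimes(b+1)}$. Thus probe $k$ meets the shared copies in the state $\rho^{\otimes b}$, independently of its own type. We may assume that it is the only probe, and we drop the index $k$.

\emph{Pointer noise.} Fix all types. At a register whose type matches the current type of the probe, the gate gives the phase $e^{i\theta}$. At any other register it swaps with amplitude $i\sin\theta$ and does nothing with amplitude $\cos\theta$. Let $T$ be the set of positions where a swap occurs, and let $n_T$ be the number of matches along that history. Different sets $T$ give orthogonal data states, so we may regard $T$ as measured. The corresponding pointer amplitude is $e^{in_T\theta}\phi_T(\theta)$, where
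\[
\phi_T(\theta)=\psi(\theta)(i\sin\theta)^{|T|}(\cos\theta)^{b-n_T-|T|}.
\]
This amplitude is a trigonometric polynomial of degree at most $J+b$. Hence $\Pr[T,f]=|\hat\phi_T(f-n_T)|^2$.

For real $y$ we have $|\cos(\theta-iy)|^2+|\sin(\theta-iy)|^2=\cosh2y$. Parseval's identity, summed over the binary tree of histories, gives
\[
\E e^{2y(f-n_T)}=\frac1{2\pi}\int_{-\pi}^\pi\sum_T|\phi_T(\theta-iy)|^2d\theta\le\cosh^b(2y)\sum_j|\hat\psi(j)|^2e^{2yj}\le e^{(2b+J)y^2}.
\]
The last step uses Hoeffding's bound \cite{Hoe63} for the centered hypergeometric law $|\hat\psi(j)|^2=\binom{2J}{J+j}^2/\binom{4J}{2J}$. Put $w=\eps/r$. Except with negligible probability, $|f-n_T|\le\sqrt{3\kappa J}\le wb/2$.

\emph{The law of the history.} The marginal law of $T$ has a classical description. Draw $\theta$ from $|\psi|^2/Q$. Put each position in a set $\cA$ independently with probability $\sin^2\theta$, and swap at the positions of $\cA$. Swaps of equal types have no effect and are not counted in $T$. The set $\cA$ is independent of the types, and $\E|\cA|=O(b/J)=O(\eps)$. Also $|\cA|=O(\kappa)$ except with negligible probability.

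Let $x_*$ be the largest eigenvalue among the initial types of the probe and of the registers in $\cA$. Given $\cA$ and these types, the matches outside $\cA$ are independent events of probability at most $x_*$. Their probability is exactly $x$ if $\cA$ is empty. By Hoeffding's inequality, except with negligible probability,
\[
|\hat x-x|\le w\quad\text{if }\cA=\emptyset,\qquad\qquad\hat x\le x_*+w\quad\text{in all cases}.
\]

\emph{The expected error.} Since $w^{\alpha-1}\le P_\alpha$, the event $\cA\ne\emptyset$ contributes at most
\[
\E\big[\mathbf 1_{\cA\ne\emptyset}(x_*+w)^{\alpha-1}\big]\le C\,\E|\cA|\,(P_\alpha+w^{\alpha-1})=O(\eps P_\alpha).
\]
On the event $\cA=\emptyset$, the error is at most $wx^{\alpha-2}$ if $\alpha\le2$, and at most $C(wx^{\alpha-2}+w^{\alpha-1})$ if $\alpha>2$. Chebyshev's sum inequality gives $\E x^{\alpha-2}=P_{\alpha-1}\le rP_\alpha$. For $\alpha>2$ we also have $w^{\alpha-1}\le\eps P_\alpha$. So this event contributes $O(\eps P_\alpha)$ as well.
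\end{proof}

\subsection{The case of \texorpdfstring{$\alpha=2$}{alpha = 2}}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}(iii)]
Take $n=\lceil M_2\rceil$ copies and the usual purity observable $H=\binom n2^{-1}\sum_{i<j}X_{ij}$ \cite{AISW20}. Its mean is $P_2$. Separating equal, overlapping, and disjoint pairs shows that its variance is
\[
\binom n2^{-1}\big(1-P_2^2+2(n-2)(P_3-P_2^2)\big)=O(1/n^2+P_2^{3/2}/n).
\]
This is $O(\eps^2P_2^2)$ because $P_2\ge1/r$. Phase estimation of $H$ to precision $1/n\le\eps P_2$ uses $O(\log n)$ controlled evolutions of $\frac1n\sum_{i<j}X_{ij}$, each for time $O(1)$. By Theorem~\ref{thm:mf}, these take $\tO(n^{1+\gamma})$ gates.
\end{proof}

\end{document}
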